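# Blackbox optimization of unimodal functions beyond coordinate ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that finds approximate local optima of a unimodal function on $[0,1]^d$ from $B$ noisy evaluations. For Lipschitz functions in any fixed dimension $d\ge2$, its error is $\tilde O(B^{-(d+6)/(4d+16)})$, which improves the $\tilde O(B^{-1/4})$ bound of Cutkosky et al. It adapts to unknown Lipschitz and smoothness parameters. For every $d\ne3$, our rate is optimal among methods that do not finish below their starting value. Without that requirement, it is optimal for $d\ge6$ up to replacing $d$ by $d-2$.

## 1 BLACK-BOX OPTIMIZATION IN SEVERAL DIMENSIONS

We study the problem

$$\max_{x\in[0,1]^d}F(x)=\mathbb E_z[f(x,z)],$$

where an algorithm learns about $F$ only by choosing $x$ and observing $f(x,z)$ for a fresh $z$. Motivated by hyperparameter tuning, Cutkosky et al. [2023] assume that $F$ is unimodal in each coordinate. In one dimension they obtain error $\tilde O(B^{-1/3})$ for Lipschitz $F$ and $\tilde O(B^{-2/5})$ for smooth $F$, without knowing which case holds.

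In $d$ dimensions a single narrow bump is unimodal, so the assumption does not make global optimization easier in the worst case. Cutkosky et al. therefore look for a point that no change of one coordinate improves by more than $\tau$. Their Theorem 5 finds one by coordinate ascent with $\tilde O(dL/\tau^4)$ samples, given the Lipschitz constant $L$. They ask for a better method, one that treats the coordinates jointly.

We answer this question with the following results.

- In Section 3, we reduce the exponent $4$ to $4-8/(d+6)$ for every $d\ge2$, and further for smooth functions (Theorem 1). No problem parameters need to be known (Theorem 2). In particular, both one-dimensional rates above remain attainable for $d=2$.
- In Section 4, we prove a matching lower bound for every $d\neq3$, for algorithms whose output must be about as good as their starting point (Theorem 3). The upper and lower bounds differ by logarithms and a polynomial in $d$.
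- Also in Section 4, we remove the condition on the starting point at the price of two dimensions (Theorem 4).

For Lipschitz functions, the exponents of $1/\tau$ in the sample complexity are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Cutkosky et al., upper bound | 3 | 4 | 4 | 4 | 4 | 4 |
| **This paper, upper bound** | 3 | 3 | 28/9 | 16/5 | 36/11 | $4-8/(d+6)$ |
| Lower bound with the starting-point condition | 3 | 3 | 3 | 16/5 | 36/11 | $4-8/(d+6)$ |
| Lower bound without it | 3 | 3 | 3 | 3 | 3 | $4-8/(d+4)$ |

## 2 DEFINITIONS AND SETTING

Samples take values in $[0,1]$. A *line* always means an axis-parallel line intersected with the cube. The first two definitions are those of Cutkosky et al.

**Definition 1.** $F$ is *unimodal* if, on every line, it is nondecreasing up to some point and nonincreasing from that point on.

**Definition 2.** Let $\operatorname{gap}_F(x)$ be the maximum of $F(x')-F(x)$ over all $x'$ on the lines through $x$. We call $x$ a *$\tau$-approximate local optimum* if $\operatorname{gap}_F(x)\le\tau$.

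One condition covers the Lipschitz, Hölder and smooth cases.

**Definition 3.** For $L,s>0$, $F$ is *$(L,s)$-regular* if every point $x$ of every axis-parallel segment $[a,b]$ satisfies
$$F(x)\le\max\{F(a),F(b)\}+L|a-b|^s.$$

A function that is $L$-Lipschitz in each coordinate is $(L,1)$-regular. One that is $\beta$-smooth in each coordinate is $(\beta/8,2)$-regular, by the error bound for linear interpolation.

Throughout, $C$ denotes a sufficiently large constant that depends only on $s$ and may change between occurrences. Our bounds are expressed through

$$N=(L/\tau)^{1/s},\qquad \Gamma=(L/\tau)^{\max\{d-2,0\}/(d+6s)}.$$

## 3 ALGORITHM AND ANALYSIS

### 3.1 PREVIOUS WORK

Noisy unimodal optimization on an interval was studied by Yu and Mannor [2011] and Combes et al. [2020]. In $d$ dimensions, adaptive global methods [Grill et al., 2015, Bartlett et al., 2019] need order $\tau^{-(d+2)}$ samples on the worst Lipschitz instances. A local optimum is also a pure equilibrium of a game with common payoff $F$. Discretizing this game and applying the algorithm of Song et al. [2022] again gives $\tilde O(dL/\tau^4)$.

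With exact evaluations, a good starting point is known to speed up local search. Aldous [1983] starts from the best of many random vertices of a graph. Vavasis [1993] starts gradient descent from the best point of a coarse grid, and Bubeck and Mikulincer [2020] replace the grid by cuts that trap the descent. Recent work balances descent against random sampling or covering [Preprint, 2027]. These papers seek graph-local optima or stationary points. A stationary point need not have a small gap, even for unimodal $F$.

We borrow Aldous's sampling and Vavasis's balance between coarse search and local steps. In the Lipschitz case, searching a full grid at accuracy $\Delta$ and then ascending would cost about $\Delta^{-d-2}+\Delta\tau^{-4}$. **Unimodality lets us replace $d$ by $d/2$ in this expression.**

### 3.2 ALGORITHM

By unimodality, an improving coordinate step never leaves the connected component of the current superlevel set. We first make this set small by random sampling and a short ascent. We then map its component on a coarse grid and jump to the best point found. After that jump, few accurate steps remain.

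To *estimate $F(x)$ to accuracy $\epsilon$* means to average $\lceil\log(8j^2/\delta)/(2\epsilon^2)\rceil$ fresh samples, when this is the $j$th estimate of the run.

The operation $\mathrm{Jump}(x,S,\epsilon)$ estimates $F$ to accuracy $\epsilon$ at $x$ and at every point of $S$. If the largest estimate in $S$ exceeds the estimate at $x$ by more than $4\epsilon$, it moves to the corresponding point. Otherwise it stays at $x$.

Let $S_n(x)$ be the set of points obtained by replacing one coordinate of $x$ by an element of $\{0,1/n,\dots,1\}$.

---
**Algorithm 1: Ascend**

**Require:** point $x$ and the parameters of Algorithm 2.

1. Repeat $m=\lceil44\Delta/\tau\rceil$ times: set $x\leftarrow\mathrm{Jump}(x,S_n(x),\tau/8)$. If this does not move, halt Algorithm 2 with output $x$.
2. Return $x$.

---
**Algorithm 2: Sample, Ascend and Flood**

**Require:** start $x_0$, confidence $\delta$, accuracies $\tau,\Delta\le1$, integers $n,M$. Divide the cube into $M^d$ closed cells of side $1/M$, and let $Q=\lceil M^{d/2}\rceil$.

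1. If $\Delta=1$, set $x_1=x_0$. Otherwise draw $\lceil Q\log(2/\delta)\rceil$ cells independently and uniformly, let $S$ be their corners, and set $x_1=\mathrm{Jump}(x_0,S,\Delta)$.
2. Set $x_2=\mathrm{Ascend}(x_1)$. Let $v$ estimate $F(x_2)$ to accuracy $\Delta$.
3. To *test* a cell, estimate its corners to accuracy $\Delta$, and *accept* it if some estimate is at least $v-3\Delta$. Test a cell containing $x_2$. Whenever a cell is accepted, test all untested cells sharing a facet with it.
4. Let $S'$ be the corners of the accepted cells. Set $x_3=\mathrm{Jump}(x_2,S',\Delta)$.
5. Output $\mathrm{Ascend}(x_3)$.

---

### 3.3 CONVERGENCE ANALYSIS

**Theorem 1.** *Let $F$ be unimodal and $(L,s)$-regular with $L\ge1$, and let $\tau,\delta\in(0,1)$. Choose $\Delta,n,M$ as in Appendix A.1. With probability at least $1-\delta$, Algorithm 2 returns $\hat x$ with*
$$\operatorname{gap}_F(\hat x)\le\tau,\qquad F(\hat x)\ge F(x_0),\tag{1}$$
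*and the number of samples it uses is at most*
$$C\,\frac{dN}{\tau^2}\,\min\Big\{d\Gamma,\frac1\tau\Big\}\log^2\frac{2dL}{\tau\delta}.$$

One round of coordinate ascent costs about $dN/\tau^2$. The previous analysis allows $1/\tau$ rounds, whereas ours pays for at most order $d\Gamma$. For $d\le2$, this is a constant number of rounds.

The parameters can be removed by running several copies, as in Grill et al. [2015]. We select among the copies by their estimated gaps.

**Theorem 2.** *There is an algorithm that receives only $B,\delta,x_0$, uses at most $B$ samples, and has the following property. If $F,L,s,\tau$ are as in Theorem 1 and*
$$B\ge C\,\frac{dN}{\tau^2}\,\min\Big\{d\Gamma,\frac1\tau\Big\}\log^8\frac{2B}{\delta},$$
*then its output satisfies (1) with probability at least $1-\delta$.*

For $L$-Lipschitz $F$ and $d\ge2$, the resulting gap is

$$\tilde O\Big(\min\Big\{L^{\frac{d+2}{2d+8}}\big(d^2/B\big)^{\frac{d+6}{4d+16}},\ (dL/B)^{1/4}\Big\}\Big).$$

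For smooth $F$ and fixed $d\ge2$, the same algorithm attains $\tilde O(B^{-2(d+12)/(7(d+8))})$. At $d=2$ these rates are $B^{-1/3}$ and $B^{-2/5}$.

## 4 LOWER BOUNDS VIA HIDDEN RIDGES

A flat region at the bottom of the landscape consists of local optima. The second condition in (1) excludes such answers when the start is better. Under this condition, even with slack $\tau$, Theorem 1 is tight.

**Theorem 3.** *Let $d\ne3$, $\tau\le1/4$ and $L/\tau\ge C$. Suppose that*
$$B\le\frac{1}{Cd^C\log(L/\tau)}\cdot\frac{N}{\tau^2}\min\Big\{\Gamma,\frac1\tau\Big\}.\tag{2}$$
*For every randomized algorithm using $B$ samples, there is a unimodal $(L,s)$-regular $F:[0,1]^d\to[0,1]$, with Bernoulli samples, such that*
$$P\big[\operatorname{gap}_F(\hat x)\le\tau\ \text{ and }\ F(\hat x)\ge F(0)-\tau\big]\le1/4.$$
*When $s=1$, $F$ is $L$-Lipschitz in each coordinate.*

The hard function is a ridge of about $\Gamma$ plateaus joined by thin links. Each plateau is slightly higher than the last. An algorithm has three ways to advance.

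- It can find a marker of height about $\tau$ and width about $1/N$ on the current plateau, at cost $N/\tau^2$.
- It can look for the next link, which has height about $\Gamma\tau$ and lies in one of $\Gamma^2N$ positions. This also costs $N/\tau^2$.
- It can try to hit a distant part of the ridge, which costs as much as following the whole ridge.

Random paths made of axis-parallel pieces come from Aaronson's [2006] lower bounds for local search, which Zhang [2009] sharpened. The marker is the usual bandit construction [Kleinberg, 2004]. The additional work is to hide the path at both accuracies while keeping every line unimodal.

Two further coordinates suffice to remove all local optima from the floor.

**Theorem 4.** *Let $d,L,s,\tau,B$ satisfy the hypotheses of Theorem 3. For every randomized algorithm using $B$ samples, there is a unimodal $(L,s)$-regular $F:[0,1]^{d+2}\to[0,1]$, with Bernoulli samples, such that $P[\operatorname{gap}_F(\hat x)\le\tau]\le1/4$. When $s=1$, $F$ is $L$-Lipschitz in each coordinate.*

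For the Lipschitz problem exactly as posed by Cutkosky et al., the optimal exponent is therefore $4-8/d+O(d^{-2})$. Once $d$ is of order $\log(L/\tau)$, their bound is optimal up to logarithms.

## 5 CONCLUSION

Coordinate ascent can be accelerated by a power of $1/\tau$ in every fixed dimension $d\ge2$, because a coarse map of one superlevel component bounds all its future progress.

Three questions remain open. For $d=3$, we only place the Lipschitz exponent between $3$ and $28/9$. Without the starting-point condition, our bounds differ by a shift of two dimensions. Finally, for $s=2$ our hard functions are regular but not differentiable, so we do not claim optimality within the smaller class of smooth functions.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 35(4), 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11(2), 1983.
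- P. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- R. Combes, A. Proutière, and A. Fauquette. Unimodal bandits with continuous arms: Order-optimal regret without smoothness. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(1), 2020.
- A. Cutkosky, A. Das, W. Kong, C. Lee, and R. Sen. Blackbox optimization of unimodal functions. *UAI*, PMLR 216:476–484, 2023.
- J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- Preprint. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
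- Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3(1), 1993.
- J. Y. Yu and S. Mannor. Unimodal bandits. *ICML*, 2011.
- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 39(3), 2009.

## A PROOFS FOR SECTION 3

Put $R=N/\Gamma^{1/s}\ge1$. Comparing exponents of $L/\tau$ gives

$$R^s=\frac{L}{\tau\Gamma},\qquad R^{d/2}\le\Gamma^3N,\ \text{ with equality for }d\ge2.\tag{3}$$

### A.1 PROOF OF THEOREM 1

**Parameters.** Let $n$ be the least power of two with $Ln^{-s}\le\tau/4$. Let $\Delta'$ be the integer power of two in $[8^sd\tau\Gamma,\,2\cdot8^sd\tau\Gamma)$, and set $\Delta=\min\{1,\Delta'\}$.

If $\Delta=1$, take $M=1$. Otherwise (3) and $L\ge1$ give $R>8$, and we take $M$ to be the power of two in $(R/8,R/4]$. In that case

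$$dLM^{-s}\le\Delta,\qquad 2^dQ\le2(4M)^{d/2}\le2\Gamma^3N.\tag{4}$$

**Accurate estimates.** By Hoeffding's inequality, all estimates have their stated accuracy except with probability $\sum_j\delta/(4j^2)<\delta/2$. Assume that they do.

A move of $\mathrm{Jump}(x,S,\epsilon)$ then gains more than $2\epsilon$. Whether or not it moves, its result has value at least $\max_SF-6\epsilon$. Thus the current value never decreases, and each move of Ascend gains more than $\tau/4$. If Ascend halts, regularity bounds the gap of its output by $6\tau/8+Ln^{-s}\le\tau$.

It remains to show that Ascend halts and to count samples. If $\Delta=1$, it halts in line 2, since $m>4/\tau$. So let $\Delta<1$.

**Few cells are accepted.** Let $\mu(c)$ be the largest value of $F$ at a corner of the cell $c$. Applying regularity one coordinate at a time and using (4) gives $F\le\mu(c)+\Delta$ on $c$.

Line 1 misses all $Q$ cells with the largest $\mu$ with probability at most $(1-Q/M^d)^{Q\log(2/\delta)}\le\delta/2$. Outside this event, fewer than $Q$ cells have $\mu(c)>F(x_1)+6\Delta$.

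If line 2 does not halt, then $F(x_2)>F(x_1)+11\Delta$. Every accepted cell satisfies
$$\mu(c)\ge v-4\Delta\ge F(x_2)-5\Delta>F(x_1)+6\Delta.$$
Hence fewer than $Q$ cells are accepted, and at most $1+2dQ$ are tested.

**The ascent is trapped.** Suppose a tested cell contains a point of value at least $F(x_2)$. Then one of its corners has estimate at least $F(x_2)-2\Delta\ge v-3\Delta$, so the cell is accepted. In particular, the union $U$ of the accepted cells contains $x_2$, and hence $x_3$.

Let $x\in U$ and let $x'$ be on a line through $x$, with $F(x),F(x')\ge F(x_2)$. By unimodality, $F\ge F(x_2)$ on $[x,x']$. Translate an accepted cell containing $x$ along this line, one cell at a time, until it contains $x'$. Each translate meets $[x,x']$, so each is tested and accepted in turn. Therefore $x'\in U$.

Line 5 thus stays in $U$, where $F\le\max_{S'}F+\Delta\le F(x_3)+7\Delta$. It makes at most $28\Delta/\tau<m$ moves, so it halts.

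**Cost.** Write $\Lambda=\log(2dL/(\tau\delta))$. The algorithm makes $O(dn\Delta/\tau)$ estimates of accuracy $\tau/8$. If $\Delta<1$, it also makes $O(2^dQ(d+\log(2/\delta)))$ estimates of accuracy $\Delta$. There are at most $e^{C\Lambda}$ estimates in total, so one of accuracy $\epsilon$ costs at most $C\Lambda/\epsilon^2$ samples.

Since $n\le CN$ and $\Delta/\tau\le C\min\{d\Gamma,1/\tau\}$, the estimates of the first kind obey the claimed bound. By (4), those of the second kind cost at most
$$C\,\Gamma^3N\,\frac{d\Lambda^2}{(d\tau\Gamma)^2}\le C\,\frac{\Gamma N}{\tau^2}\Lambda^2.$$
This also obeys the bound, because $\Delta<1$ implies $d\Gamma<1/\tau$. ∎

### A.2 PROOF OF THEOREM 2

Let $\mathcal P$ be the set of powers of two in $[1,B]$, and let $b=|\mathcal P|$. For each $(1/\tau',1/\Delta,n,M)\in\mathcal P^4$, run Algorithm 2 from $x_0$ with accuracy $\tau'$ and confidence $\delta/(2b^4)$. Interrupt it before it exceeds $B/(2b^4)$ samples. Its last point is a *candidate*.

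Next consider each candidate $x$ and each $(1/\tau',n)\in\mathcal P^2$. If $B/(2b^6)$ samples suffice, estimate $F$ on $\{x\}\cup S_n(x)$ to accuracy $\tau'/8$, as a separate run with confidence $\delta/(2b^6)$. Record the largest estimated gain over $x$, minus $\tau'/4$. The *score* of $x$ is the maximum of $0$ and its records. Output a candidate of least score.

With probability at least $1-\delta$, all estimates are accurate and the random sampling succeeds in every run. Every candidate then has value at least $F(x_0)$, and its score is at most its gap.

Let $\tau'$ be the power of two in $(\tau/4,\tau/2]$, and take the corresponding $\Delta,n,M$ from Appendix A.1. The hypothesis on $B$ ensures that this quadruple is tried, that its run is not interrupted, and that the estimates for $(\tau',n)$ are affordable. So some candidate has gap at most $\tau'$. Moreover, every candidate has score at least its gap minus $3\tau'/4$. The output therefore has gap at most $7\tau'/4\le\tau$. ∎

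## B PROOFS FOR SECTION 4

All hard objectives take values in $[1/4,3/4]$. For $a,b$ in this range,
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le6(a-b)^2.$$
We begin with the classical bound from a single marker.

**Lemma 1.** *In every dimension, if $\tau\le1/4$, $L/\tau\ge C$ and $B\le N/(C\tau^2)$, then every algorithm has $P[\operatorname{gap}_F(\hat x)\le\tau]\le1/4$ for some unimodal $(L,s)$-regular $F$, which is $L$-Lipschitz when $s=1$.*

*Proof.* Take $F(x)=1/4+(2\tau-L|x_1-t|^s)_+$ with $t$ uniform on $[0,1]$. Success requires $|\hat x_1-t|<2^{1/s}/N$. If samples instead come from the constant function $1/4$, each query and the output satisfy this inequality with probability at most $p=2^{1+1/s}/N\le1/10$. The KL divergence from this experiment to the true one is at most $24B\tau^2p\le1/50$. By Pinsker's inequality, the success probability averaged over $t$ is at most $1/5$. ∎

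This proves Theorems 3 and 4 for $d\le2$. From now on $d\ge4$.

### B.1 FROM CHAINS OF BOXES TO UNIMODAL FUNCTIONS

Work in $[0,1]^\nu$ with $\nu\ge2$, and fix $\rho>0$. A *box* $X$ is a product of closed intervals $X^{(i)}$, called its *sides*, which may be single points. Put
$$D(x,X)=\sum_i\operatorname{dist}(x_i,X^{(i)})^s.$$
Two intervals are *separated* if their distance is at least $\rho$. Two boxes are *apart* if their sides are separated in at least two coordinates.

A *chain* is a list of boxes $X_1,\dots,X_J$ with *exits* $w_j\in X_j\cap X_{j+1}$ such that, whenever $j<j'$, either $w_j\in X_{j'}$ or $X_j$ and $X_{j'}$ are apart. Let $X_{j,i}$ be the set of points of $X_j$ that agree with $w_j$ in the first $i$ coordinates.

Given $\eta>0$, $h\ge J\nu\eta$ and $0<r\le(\rho/2)^s$, put $\ell=2h/r$ and $h_j=h+j\nu\eta\le2h$. The *terms of $X_j$* are

$$g_j(x)=h_j\Big(1-\frac{D(x,X_j)}r\Big),\qquad g_{j,i}(x)=h_j+i\eta-\nu\ell\,D(x,X_{j,i})\quad(1\le i<\nu,\ j<J).$$

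The *chain function* $G$ is the maximum of $0$ and all terms.

**Lemma 2.**

*(a) Every term of $X_j$ is at most $2h(1-D(x,X_j)/r)_+$, and $G(x)\ge h(1-D(x,X_j)/r)_+$.*

*(b) $G$ is $(\nu\ell,s)$-regular. If $s=1$, it is $\nu\ell$-Lipschitz in each coordinate.*

*(c) $G$ is unimodal.*

*(d) If $G(x)$ is attained by a term other than $g_J$, then $\operatorname{gap}_G(x)\ge\eta/(4\nu^2)$.*

*Proof.* (a) This follows from $X_{j,i}\subseteq X_j$ and the fact that all terms have maximum in $[h,2h]$. It does not use apartness.

(b) On a line, each term has the form $c-\lambda\operatorname{dist}(t,I)^s$ with $I$ an interval and $\lambda\le\nu\ell$. It is monotone on $[a,b]$ unless $I\subseteq[a,b]$, in which case it varies there by at most $\lambda(b-a)^s$. Taking maxima preserves regularity and Lipschitz constants.

(c) We first show that
$$\min\{g_{j,i},\,h_j-\eta\}\le g_j.\tag{5}$$
With $t=D(x,X_{j,i})$, we have
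$$g_j(x)\ge h_j-\ell t,\qquad g_{j,i}(x)-g_j(x)\le(\nu-1)(\eta-\ell t).\tag{6}$$
The first inequality gives (5) when $\ell t\le\eta$, and the second gives it otherwise.

Fix $v>0$. By (5), the term $g_{j,i}$ is needed to describe $\{G\ge v\}$ only if $h_j-\eta<v\le h_{j+1}-\eta$. This holds for at most one $j$, and the terms of boxes before that $X_j$ never reach $v$. By the chain condition, $\{G\ge v\}$ is therefore a union of sets $\{g\ge v\}$ whose underlying boxes pairwise intersect or are apart.

On a line in direction $i$, each such set is empty or an interval containing the $i$th side of its box. If two boxes are apart, at most one of their sets meets the line, since $r\le(\rho/2)^s$. If they intersect, the two intervals intersect whenever both are nonempty. Hence the union is an interval. A continuous function on $[0,1]$ whose superlevel sets are intervals is unimodal.

(d) If $G(x)=g_{j,i}(x)$, set coordinate $i+1$ to that of $w_j$. The term $g_{j,i+1}$, or $g_{j+1}$ if $i+1=\nu$, shows a gain of at least $\eta$.

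Now let $G(x)=g_j(x)$ with $j<J$, and put $t=D(x,X_j)$. If $\nu\ell t\le\eta/2$, set the first coordinate to that of $w_j$. Then $g_{j,1}$ shows a gain of at least $\eta/2$. Otherwise, move the coordinate contributing most to $t$ into its side. This gains at least $(\ell/2)(t/\nu)\ge\eta/(4\nu^2)$. ∎

### B.2 REMOVING THE FLOOR

Call a chain in $[0,1]^d$ *simple* if nonconsecutive boxes are apart, $0\in X_1$, and $\{0\}$ is apart from $X_2,\dots,X_J$. Let $G$ be the function of a simple chain, with $h\ge4(J+2)(d+2)\eta$ and $\rho\le1$.

We add a lower copy of the ridge that runs backwards and leads the floor to the start. Put $Y=[0,1]^2$ and $\Phi=[0,1]^d\times\{(0,0)\}$. In dimension $d+2$, consider
$$X_J\times Y,\ \dots,\ X_2\times Y,\ \ \Phi,\ \ X_1\times Y,\ \ \{(0,1,1)\}.$$
The exit of $X_j\times Y$ is $(w_{j-1},0,0)$ for $j\ge2$. The exit of $\Phi$ is $(0,0,0)$, and that of $X_1\times Y$ is $(0,1,1)$.

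This is a chain. Indeed, all exits before $\Phi$ lie in $\Phi$, the exit of $X_2\times Y$ lies in $X_1\times Y$, and all other nonconsecutive pairs are apart. Let $G'$ be its function with parameters $\eta,h/4,r$. Define

$$T(y)=4h\Big(1-\frac{(1-y_1)^s+(1-y_2)^s}{r}\Big)_+,\qquad\phi(a,b)=\min\Big\{a,\,b,\,\frac{a+b}3\Big\},$$

$$H(x,y)=\max\Big\{G'(x,y),\ \ \phi\big(G(x),T(y)\big),\ \ \min\{G(x),\eta\},\ \ \eta\big(1-2y_1^s/r\big)\Big\}.$$

**Lemma 3.** *$H$ takes values in $[0,2h]$, is unimodal, and is $((d+2)\ell,s)$-regular. For $s=1$ it is $(d+2)\ell$-Lipschitz in each coordinate. If $D(x,X_J)\ge r$, then $\operatorname{gap}_H(x,y)\ge\eta/(12(d+2)^2)$.*

*Proof.* The range is clear. Regularity and the Lipschitz bound follow as in Lemma 2(b), since both survive composition with a nondecreasing $1$-Lipschitz function. By Lemma 2(a),

$$\text{every term of }G'\text{ other than those of }\Phi\text{ is at most }G(x)/2.\tag{7}$$

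*Levels $0<v\le\eta$.* By (5) applied to $\Phi$, and by (7),
$$\{H\ge v\}=\big(\{G\ge v\}\times Y\big)\cup\big([0,1]^d\times Y_v\big),$$
where $Y_v$ is closed under decreasing either coordinate. This set meets every line in an interval.

*Levels $v>\eta$.* Here $\{H\ge v\}=\{G'\ge v\}\cup\{\phi\ge v\}$, where $\phi$ abbreviates $\phi(G,T)$. A line missing the second set is covered by Lemma 2(c). On a line meeting it, some fixed $y$-coordinate exceeds $1-\rho/2$, so no term of $\Phi$ is positive.

If the line has an $x$-direction, then $T\ge v$ on it. By (7), $G'\ge v$ implies $G\ge2v$, and hence $\phi\ge v$. So $\{H\ge v\}$ coincides on the line with $\{\phi\ge v\}$. This is an interval, because $\phi$ is a nondecreasing function of $G$ there.

If the line has a $y$-direction, then $\phi$ is nondecreasing on it. So is every term whose box has $1$ in both $y$-sides. Outside $\Phi$, the only other terms have boxes $\{w_{j-1}\}\times\{0\}\times[0,1]$. Each of these is dominated by the main term of the later box $X_{j-1}\times Y$, which contains it. Thus $\max\{G',\phi\}$ is nondecreasing on the line. This proves unimodality.

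*Gaps.* Put $\gamma=\eta/(4(d+2)^2)$, and assume $D(x,X_J)\ge r$.

1. Suppose $H=G'>0$ at $(x,y)$. Wherever the last term $g$ of $G'$ is positive, we have $G\ge2g$ and $T\ge2g$, so $\phi\ge4g/3>g$. Hence $G'$ is attained by another term, and Lemma 2(d) gives a gain of $\gamma$.

2. Otherwise suppose $H>\eta$, so that $H=\phi(a,b)$ with $a=G(x)$ and $b=T(y)$. One coordinate change raises the smaller of $a,b$ by at least $\gamma$. For $a$, this is Lemma 2(d). For $b\le a\le2h$, setting the smaller $y$-coordinate to $1$ raises $T$ by at least $h$. By symmetry of $\phi$, assume $a\le b$. Then $\eta<\phi(a,b)\le2b/3$, so $b\ge\phi(a,b)+\gamma/3$. It follows that $\phi(a+\gamma,b)\ge\phi(a,b)+\gamma/3$.

3. In the remaining case $H\le\eta$. If $G(x)>0$, then $D(x,X_j)<r$ for some $j$. One coordinate change makes this distance at most $(1-1/d)r$, after which $G'\ge h/(4d)\ge2\eta$. If $y_1^s<r/2$, setting $y_2=0$ gives $G'\ge h/8\ge2\eta$. If neither holds, then $H=G'=0$, and setting $y_1=0$ gains $\eta$. ∎

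### B.3 A RANDOM CHAIN

**Parameters.** Put $V=\Gamma^2N$. By (3) and $\Gamma=R^{s(d-2)/(6s+2)}\le R^{(d-2)/6}$,

$$\frac V{R^d}=\frac1{\Gamma^2V},\qquad R^{(d+1)/3}\le V\le R^{d/2}\le R^{d-2}.\tag{8}$$

Let $A_1=A_d=1$, $A_2=R$, and $A_3=\dots=A_{d-1}=(V/R)^{1/(d-3)}$. Then $1\le A_i\le R$ and $\prod_iA_i=V$. Set

$$\kappa=\frac{10^{-4}}d,\quad\theta=64\kappa,\quad\rho=\frac{\kappa^2}R,\quad a_1=a_d=\rho,\quad a_i=\frac{\kappa A_i}R\ \ (1<i<d),$$

$$K=\Big\lfloor\frac{(\kappa^2/2)^s}{104(d+2)^5}\min\{\Gamma,1/\tau\}\Big\rfloor.$$

If $K<2$, both theorems follow from Lemma 1, so assume $K\ge2$. Put

$$J=(K-1)(d+1)+1,\quad\eta=13(d+2)^2\tau,\quad h=4(J+2)(d+2)\eta,\quad\ell=\frac L{d+2},\quad r=\frac{2h}\ell.$$

Since $h\le52(d+2)^4K\tau$, the choice of $K$ and (3) give

$$h\le1/4,\qquad r\le(\rho/2)^s,\qquad2h\le\tau\Gamma,\qquad K\le J\le\Gamma.\tag{9}$$

**Plateaus.** Let $q_1=0$. For $2\le k\le K$, draw the coordinates of $q_k$ independently and uniformly, from $[1/4,3/8]$ for even $k$ and from $[1/2,5/8]$ for odd $k$.

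When $d=4$, make one change: draw $q_{k,3}$ uniformly from the part of its interval at distance at least $3a_3$ from all earlier $q_{k',3}$. Here $a_3=\kappa/\Gamma$, so the excluded length is at most $6\kappa<1/16$. In all cases the coordinates are independent, and $q_{k,i}$ has density at most $16$ given the earlier stages.

The $k$th *plateau* is $P_k=q_k+\prod_i[0,a_i]$, with exit $p_k=q_k+\xi_k$. Here $\xi_{k,1}=\xi_{k,d}=\rho$, and the other $\xi_{k,i}$ are uniform on $[a_i/2,a_i]$, independently of everything else.

**Links.** For $k<K$ and $0\le m\le d$, define $p_k^m$ by

$$(p_k^m)_i=\begin{cases}q_{k+1,i}-(d-m)\rho,&i\le m,\\ p_{k,i}+m\rho,&i>m.\end{cases}$$

Thus $p_k^0=p_k$ and $p_k^d=q_{k+1}$. For $1\le m\le d$, the *link* $E_{k,m}$ is the smallest box containing $p_k^{m-1}$ and $p_k^m$, and its exit is $p_k^m$. Our list of $J$ boxes is
$$P_1,\ E_{1,1},\dots,E_{1,d},\ P_2,\ \dots,\ P_K.$$

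**Lemma 4.** *This list is a simple chain with probability at least $0.99$.*

*Proof.* We have $0\in P_1$, and all other boxes lie in $[\rho,1]^d$. It remains to show that nonconsecutive boxes are apart.

Say that the following sides are *attached to stage $k$*: all sides of $P_k$, the sides $i>m$ of $E_{k,m}$, and the sides $i<m$ of $E_{k-1,m}$. Only the $m$th side of a link $E_{k,m}$ is unattached. Attached sides of links have length $\rho$.

Fix a coordinate $i$ and a stage $k$. The attached sides of incoming links are consecutive intervals ending at $q_{k,i}$. Those of outgoing links are consecutive intervals starting at $p_{k,i}\ge q_{k,i}+\rho$. So two sides attached to the same stage, from nonconsecutive boxes, are separated. The only exceptions occur for pairs $P_k,E_{k,m}$ with $2\le m<i<d$. Those pairs are always apart, because they are separated in coordinate $d$ and, by the alternating intervals, in coordinate $1$.

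Now take any other nonconsecutive pair, and a coordinate in which both sides are attached. Say that the coordinate *fails* if these sides are not separated. This requires different stages. By the density bound for the later stage, it has probability at most $64a_i\le\theta A_i/R$. For two links, it has probability at most $64\rho\le\theta/R$. Failures in different coordinates are independent.

Let $d\ge5$, so that $V\ge R^2$. If a pair containing a plateau is not apart, then among $d-1$ attached coordinates at least $d-2$ fail. The probability is at most $d\theta R^2\prod_i(A_i/R)=d\theta R^2V/R^d$. For two links, at least $d-3$ of $d-2$ attached coordinates must fail, which has probability at most $d\theta R^{3-d}$. By (8), both bounds are at most $d\theta/\Gamma^2$. A union bound over at most $\Gamma^2/2$ pairs gives less than $0.01$.

Let $d=4$. Coordinate $3$ never fails, because the sides attached to stage $k$ lie within $[q_{k,3}-4\rho,\,q_{k,3}+a_3+4\rho]$. A pair containing a plateau has two attached coordinates among $1,3,4$, and a pair of links also has two attached coordinates. Each of these fails with probability at most $\theta/R$. The union bound gives $\theta\Gamma^2/R<0.01$, since $\Gamma\le R^{1/3}$. ∎

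Let $\mathcal F_k$ be generated by $q_1,\dots,q_k$ and $\xi_1,\dots,\xi_{k-1}$. Let $X^+$ be the box $X$ with each side extended by $\rho$ at both ends.

**Lemma 5.** *Fix $x$ and $k<K$.*

*(a) If $X$ is $P_{k'}$ or $E_{k',m}$ with $k'>k$, then $P[x\in X^+\mid\mathcal F_k]\le\theta/(\Gamma^2V)$.*

*(b) For each $m$, $P[x\in E_{k,m}^+\mid\mathcal F_k]\le1/V$.*

*Proof.* (a) The density bound gives $\prod_i48a_i$ for a plateau and $(48\rho)^{d-1}$ for a link. Both are at most $\theta V/R^d$. Now apply (8).

(b) Each coordinate $i<m$ contributes a factor at most $48\rho\le1/R$. Each coordinate $m<i<d$ contributes at most $6\rho/a_i\le1/A_i$. For $m=1$ the product is at most $1/V$. For $m\ge2$ the same holds, since the factor $1/R$ from coordinate $1$ replaces the missing $1/A_m$. ∎

### B.4 PROOF OF THEOREMS 3 AND 4

Build $G$ and $H$ from the random list. The formulas make sense, and give values in $[0,2h]$, even when the list is not a simple chain. Take $F=1/4+G$ for Theorem 3 and $F=1/4+H$ for Theorem 4.

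Partition $[0,1]^d$ into $\lceil1/\rho\rceil^d$ equal cubes. For a point $u$ in the domain of $F$, let $x$ be its first $d$ coordinates, and let $\bar u$ be the center of the cube containing $x$. By (9), $D(x,X)<r$ implies $\bar u\in X^+$.

Suppose the list is a simple chain. By Lemmas 2 and 3, $F$ is then in the required class. Moreover, a successful output $u$ must satisfy $\bar u\in P_K^+$. For Theorem 3, the inequality $G(0)\ge h>\tau$ forces $G(u)>0$, so Lemma 2(d) applies. For Theorem 4, use Lemma 3 and $\eta>12(d+2)^2\tau$.

Let $\mathcal E$ be the event that the output satisfies $\bar u\in P_K^+$. We show that $P[\mathcal E]\le0.16$, averaged over the random list. By Lemma 4, some simple chain then has success probability at most $0.16/0.99<1/4$.

**Truncation.** For $k<K$, define $F_k$ by deleting terms. From $G$, delete the terms of every box after $P_k$, and the terms $g_{j,i}$ of $P_k$ with $i\ge2$. From $G'$, delete the terms of $X\times Y$ for every box $X$ after $P_k$ in the original list. The function $F_k$ is $\mathcal F_k$-measurable, because $\xi_{k,1}$ is deterministic and $G'$ uses the exits in reverse.

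We always have $|F-F_k|\le2h$. Suppose $\bar u$ lies in $X^+$ for no box $X$ after $P_k$. By Lemma 2(a), only the deleted terms of $P_k$ can then matter. By (6), $|F(u)-F_k(u)|\le d\eta$, and the difference vanishes unless
$$\bar u\in P_k^+\quad\text{and}\quad|x_2-p_{k,2}|<(\eta/\ell)^{1/s}.$$
Given $\mathcal F_k$, the second condition has probability at most $4(\eta/\ell)^{1/s}/\kappa\le Cd^C/N$.

Define
$$\omega_k(\bar u)=\frac13\Big(\mathbb 1[\bar u\in P_k^+]+\frac Vd\sum_{m=1}^dP[\bar u\in E_{k,m}^+\mid\mathcal F_k]+\frac1\Gamma\Big).$$
By Lemma 5(a) and $J\le\Gamma$, the enlarged boxes from $P_{k+1}$ onward contain $\bar u$ with total conditional probability at most $1/(\Gamma V)$. By (9), $(2h)^2/V\le\tau^2/N$. Combining these bounds gives, for every $u$,

$$\mathbb E\big[(F(u)-F_k(u))^2\mid\mathcal F_k\big]\le\lambda\,\omega_k(\bar u),\qquad\lambda=Cd^C\tau^2/N.\tag{10}$$

**One query is informative about few stages.** By Lemma 5, $0\le\omega_k\le1$, and $\mathbb E[\omega_k(\bar u)\mid\mathcal F_{k-1}]\le1/\Gamma$ for $k\ge2$. Since $e^t\le1+2t$ on $[0,1]$,
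$$\mathbb E\exp\Big(\sum_{k<K}\omega_k(\bar u)\Big)\le e\,(1+2/\Gamma)^K\le e^3.$$
Summing over cube centers and applying Jensen's inequality gives
$$\mathbb E\max_{\bar u}\sum_{k<K}\omega_k(\bar u)\le\Lambda_0:=3+d\log\lceil1/\rho\rceil\le Cd^2\log(L/\tau).$$

Let $u_1,\dots,u_B$ be the queries made on $F$, and put $W_k=\sum_t\omega_k(\bar u_t)$. Then $\sum_{k<K}\mathbb EW_k\le B\Lambda_0$. Fix $k<K$ with $\mathbb EW_k\le B\Lambda_0/(K-1)$, and set $b=20B\Lambda_0/(K-1)$. By Markov's inequality, $P[W_k>b]\le1/20$.

**Change of measure.** Abort the run just before any query that would take the running sum of $\omega_k$ above $b$. Let $P'$ be the joint law of the list, the algorithm's random seed and this stopped transcript. Let $P_k'$ be the same law when samples come from $F_k$.

Both $F_k$ and $\omega_k$ are $\mathcal F_k$-measurable. Under $P_k'$, the seed and transcript are therefore conditionally independent of the rest of the list, given $\mathcal F_k$. This has two consequences.

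First, by Lemma 5(a), the probability under $P_k'$ of finishing without an abort and in $\mathcal E$ is at most $\theta\le1/100$. Second, the chain rule and (10) give
$$\mathrm{KL}(P_k'\,\|\,P')\le6\lambda\,\mathbb E_{P_k'}\sum_{t\text{ performed}}\omega_k(\bar u_t)\le6\lambda b.$$

By Pinsker's inequality,
$$P[\mathcal E]\le\frac1{20}+\frac1{100}+\sqrt{3\lambda b}.$$
Finally, $K-1\ge\min\{\Gamma,1/\tau\}/(Cd^C)$. Hence (2), with a large enough constant, gives $\lambda b\le1/300$, and so $P[\mathcal E]\le0.16$. ∎
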